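# A Short Proof That Finding a Minimum-Cost Spreading Tree Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the complexity of ranking candidate sources of a contagion when only some infection times are known. Zhu, Chen and Ying score a candidate by the minimum quadratic cost of a spreading tree rooted at it, and prove that computing this score is NP-hard. We prove their theorem in three short paragraphs, directly from satisfiability, without convex optimization, calculus or the longest-path problem. The proof also shows that the score cannot be approximated within any factor in polynomial time unless P = NP.

## I. Introduction

This paper concerns the difficulty of explaining a contagion from an incomplete record of infection times. When a rumor or a disease has spread through a network, one may know who was reached but only occasionally when. Zhu, Chen and Ying [1] fill in the missing information with a *spreading tree*, which specifies who infected whom and at what time. Each edge is charged the squared deviation of its delay from a typical delay $\mu$. A node $v$ is then scored by $C(v)$, the least cost of a spreading tree rooted at $v$.

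The main theorem of [1] states that computing $C(v)$ is NP-hard. Its proof places two timestamps far apart and finds the optimal cost exactly. It solves a convex program on a line through the KKT conditions, differentiates the optimal value with respect to the length of the line, and extends a longest path to an optimal tree. It then invokes the hardness of the longest-path problem, whose standard proof requires the gadgets for Hamiltonicity [2].

The exact optimum is not needed, because it is already hard to tell whether the optimum is zero. The contributions of this paper are as follows.

1. We prove the theorem directly from satisfiability (Theorem 1). The network has one triangle for each variable and one node for each clause. The only calculation is that two numbers with sum 3 cannot both be less than $3/2$, and the only result used is Cook's theorem. The argument also gives a constant gap and applies to networks of radius two.

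2. The instances in [1] have just two timestamps, although the theorem there does not state this restriction. We recover it by a separate argument of a few lines (Theorem 2).

### A. Related Work

Shah and Zaman [3] studied source detection from the set of infected nodes, and Pinto, Thiran and Vetterli [4] used infection times recorded by observers. Xiao et al. [5] showed that finding a smallest tree that respects the order of the observed timestamps is NP-hard. Their reduction, from the Steiner tree problem, does not apply here because all spreading trees have the same number of edges.

Apart from [1], the closest work is that of Zong et al. [6]. They ask for a tree in which the depth of each observed node equals its timestamp, and note in one sentence that the Hamiltonian path problem reduces to this question [6, Proposition 1(a)]. Their trees need not span the network and have no real-valued delays. Nevertheless, a zero-cost spreading tree is a spanning tree of their kind, so the idea of forcing a hop count with a timestamp is already in [6]. The proof of Theorem 2 simply applies that idea to the two-timestamp setting of [1].

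The network for Theorem 1 is built from standard parts. Triangles of complementary literals that share a node are familiar from reductions to 3-colorability (see [7]), and joining clauses to their literals is routine. We have not seen this network used for the problem of [1].

## II. A Zero-Cost Approach to NP-Hardness

Following [1], an instance consists of the following data.

- *A network $G(\mathcal V,\mathcal E)$.* This is an unweighted directed graph. An undirected edge stands for a pair of opposite directed edges.
- *A set $\mathcal I\subseteq\mathcal V$ of infected nodes*, which induces a connected subgraph.
- *Partial timestamps $\boldsymbol\tau$.* The entry $\tau_u$ is the infection time of $u$ if that time was observed, and is $\star$ otherwise.

A spreading tree $\mathcal P=(\mathcal T,\mathbf t)$ is a tree $\mathcal T$ in $G$ with node set $\mathcal I$, directed away from its root, together with a real time $t_u$ for each $u\in\mathcal I$. The *delay* of a tree edge $(u,w)$ is $t_w-t_u$. Every spreading tree must be *feasible*, meaning that all delays are positive, and *consistent*, meaning that $t_u=\tau_u$ whenever $\tau_u\ne\star$.

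### A. Quadratic Cost and the Main Theorem

For a constant $\mu>0$, the cost of a spreading tree is

$$C(\mathcal P)=\sum_{(u,w)\in\mathcal T}(t_w-t_u-\mu)^2. \tag{1}$$

Given an infected node $v$, the problem is to compute

$$C(v)=\min\{C(\mathcal P):\mathcal P\text{ is a spreading tree rooted at }v\}. \tag{2}$$

If the minimum is not attained, we read it as an infimum. Dividing all times and $\mu$ by $\mu$ divides every cost by $\mu^2$. We therefore measure time in units of $\mu$ and take $\mu=1$ in the proofs.

**Theorem 1.** Computing (2) is NP-hard. Moreover, for every fixed $\mu>0$, it is NP-hard to distinguish $C(v)=0$ from $C(v)\ge\mu^2/4$, even when the network is undirected and every node is infected and within two hops of $v$. $\square$

**Remark 1:** The first sentence is Theorem 1 of [1]. In the reduction, every clause is two hops from $v$, but its timestamp calls for three. The only way to gain the extra hop is to reach one of its literals through the complement of that literal. A tree can use the edge between $x$ and $\bar x$ in only one direction, and this direction gives the truth value of $x$. The full proof is in the appendix.

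**Remark 2:** A number between $C(v)$ and $\rho\,C(v)$ is zero exactly when $C(v)$ is zero. Hence, unless P = NP, no polynomial-time algorithm approximates $C(v)$ within any finite factor $\rho$, even one that depends on the input.

## III. Hardness with Two Timestamps

The reduction for Theorem 1 uses a timestamp for every clause. Testing for zero cost also handles the restricted setting used in the proof in [1].

**Theorem 2.** For every fixed $\mu>0$, deciding whether $C(v)=0$ is NP-hard, even when the network is undirected, every node is infected, and only two timestamps are observed. $\square$

**Remark 3:** On a network with $n$ nodes, we place the timestamps exactly $(n-1)\mu$ apart, whereas [1] places them at least $n\mu$ apart. A Hamiltonian path between the two observed nodes then costs nothing, so no optimization is needed. The proof, given in the appendix, is a second and independent proof that (2) is NP-hard. It is shorter than the first, but relies on the hardness of the Hamiltonian path problem.

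**Remark 4:** Two timestamps are the fewest possible. With at most one, any tree rooted at $v$ that spans $\mathcal I$ can be given delay $\mu$ on every edge and then shifted in time to match the observation.

## IV. Conclusions and Extensions

We showed that the NP-hardness of (2) follows from a direct encoding of satisfying assignments as zero-cost spreading trees. Two further statements follow from the proof of Theorem 1, whose notation we use below.

### A. Unspecified Root

The tree-based ranking of [1] seeks the cheapest spreading tree over all roots. The gap in Theorem 1 holds for this problem too. A satisfiable formula still gives cost zero. For an unsatisfiable formula, the root cannot be a clause, since clauses are infected after $v$. The only new case in the proof is thus that the literal $\ell$ is itself the root. Then $t_\ell<t_v=0$, and the edge $(\ell,c)$ alone costs more than 4.

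### B. Other Cost Functions

Suppose an edge with delay $d$ is charged $f(d)\ge0$, where $f(\mu)=0$ and $f(d)\ge\varepsilon>0$ for all $d\ge3\mu/2$. The same proof gives Theorem 1 with $\varepsilon$ in place of $\mu^2/4$. This covers $f(d)=|d-\mu|^p$ for every $p>0$.

## Appendix

### Proof of Theorem 1

It is NP-hard to decide whether a Boolean formula in conjunctive normal form, with nonempty clauses, is satisfiable [8]. Given such a formula, create a node $v$, two literal nodes $x,\bar x$ for each variable $x$, and a node for each clause. Using undirected edges, join $v,x,\bar x$ in a triangle for each variable $x$, and join each clause to its literals. All nodes are infected, and the only timestamps are

$$\tau_v=0,\qquad \tau_c=3\quad\text{for every clause }c.$$

The construction takes polynomial time, and every node is within two hops of $v$.

*Suppose the formula is satisfiable*, and fix a satisfying assignment. Let $v$ infect the false literals at time 1. Let each false literal infect its complement at time 2. Let each clause be infected at time 3 by one of its true literals. This is a spreading tree in which every delay is 1, so $C(v)=0$.

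*Suppose the formula is unsatisfiable*, and take any spreading tree rooted at $v$. Two nodes cannot be each other's parent, so there is an assignment that makes true every literal whose parent is its complement. Some clause $c$ is false under this assignment. Its parent $\ell$ is one of its literals and is therefore false, so the parent of $\ell$ is not $\bar\ell$. The parent of $\ell$ is not a clause either, since $t_\ell<t_c=3$. It must therefore be $v$. The two delays on the path $v\to\ell\to c$ sum to 3, so one of them is at least $3/2$ and contributes at least $1/4$ to (1). Hence $C(v)\ge1/4$. $\blacksquare$

### Proof of Theorem 2

Given an undirected graph with $n$ nodes and two distinct nodes $v,w$, it is NP-hard to decide whether there is a Hamiltonian path from $v$ to $w$ [2, problem GT39]. We may assume that the graph is connected and $n\ge3$, as the other cases are trivial. Let all nodes be infected, and let the only timestamps be $\tau_v=0$ and $\tau_w=n-1$.

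If such a path exists, giving its nodes the times $0,1,\dots,n-1$ shows that $C(v)=0$. Otherwise, in every spreading tree rooted at $v$, the path to $w$ has at most $n-2$ edges. Their delays sum to $n-1$, so one of them is at least $1+1/(n-2)$. Hence $C(v)\ge1/(n-2)^2>0$. $\blacksquare$
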